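\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\DeclareMathOperator{\Diag}{Diag}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\bm{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Implicit regularization by diversity sampling\\ is a pairwise cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When landmarks are drawn from a Determinantal Point Process, the inverse of the
sampled kernel submatrix, padded with zeros, is on average a ridge-regularized
inverse of the whole kernel matrix. This identity and a companion formula for the
mean of the submatrix form the main theorem of Fanuel, Schreurs and Suykens. The
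earlier proofs known to us evaluate a sum of $2^n$ determinants in closed form. We
show that it is enough to compare two subsets differing by one landmark: in the
column indexed by that landmark, their errors cancel exactly. Both identities
follow from this cancellation. The only determinant identity needed is Cramer's
rule for a diagonal entry of an inverse. In particular, the proof uses neither the
normalizing constant of the process nor the formula for its inclusion
probabilities.
\end{abstract}

\section{Introduction}
A large kernel matrix is commonly replaced by an approximation built from a few of
its columns. Let $K\succ0$ be a real symmetric $n\times n$ matrix, such as the Gram
matrix of a strictly positive definite kernel at $n$ distinct points, and let
$\e_1,\dots,\e_n$ be the canonical basis of $\mathbb{R}^n$. A set of landmarks
$\cC\subseteq[n]$ is encoded by the matrix $C$ with columns $\e_i$, $i\in\cC$. We
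write
\[
K_{\cC\cC}=C^\top KC \quad\text{and}\quad M_\cC=CK_{\cC\cC}^{-1}C^\top,
\]
with the conventions $M_\emptyset=0$ and $\det(K_{\emptyset\emptyset})=1$. The
Nystr\"om approximation of $K$ is then $L(K,\cC)=KM_\cC K$. Although no ridge term
enters $M_\cC$, Fanuel, Schreurs and Suykens~\cite[Theorem~1]{FSS} showed that one
appears in its mean when the landmarks are \emph{diverse}, in the sense recalled
below. The purpose of this paper is to give a simpler proof of their theorem.

\subsection{DPP sampling}
For $\alpha>0$, the Determinantal Point Process $DPP_L(K/\alpha)$ selects the
subset $\cC$ with probability
\begin{equation}\label{eq:p}
p(\cC)=Z^{-1}\alpha^{-|\cC|}\det(K_{\cC\cC}),
\end{equation}
where $Z$ is the normalizing constant. We also define the symmetric matrix $P$ and
the vector $\bm{\ell}$ of ridge leverage scores by
\[
P=K(K+\alpha\I)^{-1}=\I-\alpha(K+\alpha\I)^{-1},\qquad \ell_i=P_{ii}.
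\]
The theory of DPPs usually starts from two results~\cite[Section~2.2]{KT}. The
first is the principal minor expansion
\begin{equation}\label{eq:minors}
\sum_{\cC\subseteq[n]}\det(A_{\cC\cC})=\det(\I+A)
\quad\text{for every $n\times n$ matrix $A$},
\end{equation}
which gives the value of $Z$. The second says that $P$ is the marginal kernel of
the process:
\begin{equation}\label{eq:marginal}
\Pr(\cS\subseteq\cC)=\det(P_{\cS\cS})\quad\text{for every }\cS\subseteq[n].
\end{equation}
We recall them only for comparison, since our proof uses neither.

\subsection{Earlier work}
\paragraph{Perturbing the normalizing constant}
In~\cite{FSS}, the mean of $M_\cC$ is found by applying~\eqref{eq:minors} to a
rank-one perturbation of $K$, with the matrix determinant lemma used on both sides.
Mutn\'y, Derezi\'nski and Krause~\cite[Theorem~1]{MDK} obtained the same formula
independently, by a similar argument. The shortest derivation that we know
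differentiates~\eqref{eq:minors} with respect to $A$. In this form, the formula
says that the true kernel is a critical point of the expected log-likelihood, as
shown by Brunel et al.~\cite[Theorem~2]{BMRU}; a recent use of this derivation
is~\cite[Lemma~7.4]{CFG}. Related results on mean adjugates~\cite{DM} and mean
projections~\cite{KL} also rest on a closed form for a sum of determinants. The
mean of the submatrix itself is obtained in~\cite{FSS} by a separate argument,
which quotes~\eqref{eq:marginal}.

\paragraph{Adding one point}
Comparing a subset with its one-point extensions is an established idea. Deshpande
et al.~\cite{DRVW} use it to compute the expected Frobenius error of volume
sampling. For point processes, it is the defining relation of the Papangelou
intensity, which is a ratio of determinants for a DPP~\cite[Theorem~3.1]{GY}.
Closest in spirit is the work of Derezi\'nski and Warmuth~\cite{DW}, who prove
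matrix expectation formulas for volume sampling by an induction removing one row at
a time. Proving matrix identities by cancelling terms in pairs is
classical~\cite{Zeilberger}. Finally, equation~\eqref{eq:column} below is a column
of the block inversion formula, familiar from leave-one-out
interpolation~\cite{Rippa}. Our contribution is the observation that the error
matrix~\eqref{eq:D} cancels pair by pair, and that this alone gives the whole
theorem. We are not aware of an earlier proof along these lines.

\medskip
Section~\ref{sec:main} contains the statements, and Section~\ref{sec:example}
displays the cancellation on a small example. All proofs are in
Appendix~\ref{app:proofs}.

\section{Main results: Pairwise cancellation}\label{sec:main}
We prove~\cite[Theorem~1]{FSS} in full, for every $K\succ0$ and $\alpha>0$. The
symbol $\circ$ stands for the Hadamard product.

\begin{theorem}[Implicit regularization~\cite{FSS}]\label{thm:main}
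If $\cC\sim DPP_L(K/\alpha)$, then
\[
\E\left[CK_{\cC\cC}^{-1}C^\top\right]=(K+\alpha\I)^{-1}
\quad\text{and}\quad
\E\left[CK_{\cC\cC}C^\top\right]=P_{(2)}\circ K,
\]
where $P_{(2)}=\Diag(\bm{\ell})+\bm{\ell}\bm{\ell}^\top-P\circ P$. Moreover,
$P_{(2)}\succeq0$.
\end{theorem}

The error made by using $M_\cC$ as an inverse of $K+\alpha\I$ is
\begin{equation}\label{eq:D}
D_\cC=M_\cC(K+\alpha\I)-\I,
\end{equation}
and the first identity says that $\E[D_\cC]=0$. In fact, each column of $D_\cC$
already averages to zero over two subsets.

\begin{lemma}[Pairwise cancellation]\label{lem:pair}
Let $j\in[n]$, $\cS\subseteq[n]\setminus\{j\}$ and $\cT=\cS\cup\{j\}$. Then
\[
p(\cS)\,D_\cS\e_j+p(\cT)\,D_\cT\e_j=0.
\]
\end{lemma}

Summing over all pairs gives the first identity of Theorem~\ref{thm:main}. Summing
over the pairs that contain a given landmark gives the second. The lemma is a finer
statement than the first identity: the $j$-th column of $D_\cC$ has mean zero even
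conditionally on $\cC\setminus\{j\}$.

\paragraph{Comparison of the proofs}
Table~\ref{tab:tools} lists the results on which each proof of
Theorem~\ref{thm:main} depends. The earlier arguments are brief once
\eqref{eq:minors}, \eqref{eq:marginal} and a perturbation formula for the
determinant have been established. Here, the first two are dropped, and the third
is reduced to the fact that a diagonal entry of an inverse is a ratio of two
principal minors. The matrix $K$ is never varied, no sum of determinants is
evaluated, and one argument serves for both identities.

\begin{table}[h]
\centering\small
\caption{Results used without proof in each argument.}\label{tab:tools}
\begin{tabular}{lll}
\toprule
Argument & First identity & Second identity\\
\midrule
Rank-one update~\cite{FSS,MDK} & \eqref{eq:minors}, matrix determinant lemma
  & \eqref{eq:marginal}\\
Differentiation~\cite{BMRU,CFG} & \eqref{eq:minors}, derivative of $\det$
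  & \eqref{eq:marginal}\\
Pairing & Cramer's rule for one entry & nothing more\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Nystr\"om approximation}
Multiplying the first identity by $K$ on both sides recovers the error formula
$\E[K-L(K,\cC)]=\alpha P$ of~\cite{FSS}. In practice, the number of landmarks is
often fixed, by conditioning~\eqref{eq:p} on $|\cC|=k$. Since
Lemma~\ref{lem:pair} only links consecutive sizes, it also covers this $k$-DPP.

\begin{corollary}[Fixed number of landmarks]\label{cor:k}
Let $1\leq k\leq n$ and put $s_m=\sum_{|\cS|=m}\det(K_{\cS\cS})$. If
$\cC\sim DPP_L(K/\alpha)$, then
\[
\E\big[M_\cC\,\big|\,|\cC|=k\big]=\frac{1}{s_k}\sum_{m=0}^{k-1}s_{k-1-m}(-K)^m.
\]
\end{corollary}

This formula is known. A spectral form of it is derived
in~\cite[Corollary~1]{SFS} from derivatives of the characteristic polynomial.

\section{A worked example}\label{sec:example}
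Take $K=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, $\alpha=1$ and
$j=1$. The four subsets form two pairs, and the weighted errors cancel within each
pair:
\[
\begin{array}{c|cc|cc}
\cC & \emptyset & \{1\} & \{2\} & \{1,2\}\\ \hline
8\,p(\cC) & 1 & 2 & 2 & 3\\
(D_\cC\e_1)^\top & (-1,0) & (1/2,0) & (-1,1/2) & (2/3,-1/3)\\
8\,p(\cC)(D_\cC\e_1)^\top & (-1,0) & (1,0) & (-2,1) & (2,-1)
\end{array}
\]
In agreement with Theorem~\ref{thm:main}, one finds
$\E[M_\cC]=\frac18\left(\begin{smallmatrix}3&-1\\-1&3\end{smallmatrix}\right)
=(K+\I)^{-1}$. Also,
$P=\frac18\left(\begin{smallmatrix}5&1\\1&5\end{smallmatrix}\right)$, so the
off-diagonal entry of $P_{(2)}$ is $(25-1)/64=p(\{1,2\})$.

\section{Conclusions}
The implicit regularization of DPP sampling can be read off from the odds of adding
a single landmark. The factor $1/\alpha$ in these odds becomes the ridge parameter.
The same cancellation yields the one- and two-point inclusion probabilities, so the
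theorem of~\cite{FSS} requires no prior theory of DPPs.

\appendix
\section{Proofs}\label{app:proofs}
Two properties of $M_\cC=C(C^\top KC)^{-1}C^\top$ are used throughout:
\begin{itemize}
\item[(a)] $M_\cC\bm{u}=0$ if $\bm{u}$ vanishes on $\cC$, because then
$C^\top\bm{u}=0$;
\item[(b)] $M_\cC K\bm{u}=\bm{u}$ if $\bm{u}$ vanishes outside $\cC$, because
$M_\cC KC=C$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) For each $j$, the pairs $\{\cS,\cS\cup\{j\}\}$ with $j\notin\cS$ partition the
subsets of $[n]$. Lemma~\ref{lem:pair}, proved below, thus gives
$\E[D_\cC]\e_j=0$ for all $j$. Hence $\E[M_\cC](K+\alpha\I)=\I$.

\smallskip\noindent
(ii) Let $\bm{z}\in\{0,1\}^n$ be the indicator vector of $\cC$, and fix $i$. For
$j\neq i$, the value of $z_i$ is the same on $\cS$ and on $\cS\cup\{j\}$, so the
same pairing gives $\E[z_iD_\cC]\e_j=0$. For the remaining column, (a) and (b) give
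$z_iD_\cC\e_i=\alpha M_\cC\e_i$, whose mean is $(\I-P)\e_i$ by (i). Thus
\begin{equation}\label{eq:two}
\E[D_\cC]=0\quad\text{and}\quad \E[z_iD_\cC]=(\I-P)\e_i\e_i^\top.
\end{equation}
For any $j\in[n]$, we have $(M_\cC K)_{jj}=z_j$: this follows from (b) if
$j\in\cC$, and otherwise the $j$-th row of $M_\cC$ is zero. Since
$D_\cC P=M_\cC K-P$, we get $(D_\cC P)_{jj}=z_j-\ell_j$. Multiplying
\eqref{eq:two} by $P$ on the right and reading the $(j,j)$ entry therefore yields
\[
\E[z_j]=\ell_j\quad\text{and}\quad
\E[z_i(z_j-\ell_j)]=(\delta_{ij}-P_{ij})P_{ij}.
\]
This says that $P_{(2)}=\E[\bm{z}\bm{z}^\top]$, which is positive semidefinite. The
second identity follows from $CK_{\cC\cC}C^\top=(\bm{z}\bm{z}^\top)\circ K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Let $\bm{v}=M_\cT\e_j$, so that $\bm{v}$ vanishes outside $\cT$ and $K\bm{v}$
agrees with $\e_j$ on $\cT$. Then $\bm{v}-v_j\e_j$ vanishes outside $\cS$, while
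$K\bm{v}$ vanishes on $\cS$. Hence
\begin{equation}\label{eq:column}
v_j(\I-M_\cS K)\e_j\overset{\text{(b)}}{=}(\I-M_\cS K)\bm{v}
\overset{\text{(a)}}{=}\bm{v}.
\end{equation}
By Cramer's rule,
$v_j=\det(K_{\cS\cS})/\det(K_{\cT\cT})=p(\cS)/(\alpha\,p(\cT))$, so that
\begin{equation}\label{eq:balance}
p(\cS)\,(\I-M_\cS K)\e_j=p(\cT)\,\alpha M_\cT\e_j.
\end{equation}
The left side is $-p(\cS)D_\cS\e_j$ by (a), and the right side is
$p(\cT)D_\cT\e_j$ by (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:k}]
Put $A_m=\sum_{|\cS|=m}\det(K_{\cS\cS})M_\cS$, so that the desired mean is
$A_k/s_k$. Multiply~\eqref{eq:balance} by $Z\alpha^{k-1}$ and sum over the sets
$\cS$ of size $k-1$ that avoid $j$. The omitted terms, with $j\in\cS$ on the left
and $j\notin\cT$ on the right, vanish by (b) and (a) respectively. As $j$ is
arbitrary, we obtain $A_k=s_{k-1}\I-A_{k-1}K$, which is the classical
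Faddeev--LeVerrier recursion. Iterating from $A_0=0$ gives the formula.
\end{proof}

\end{document}
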